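# Optimal node loads for sum-threshold functions in tree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a tree of $n$ nodes, each holding a block of bits, in which every node must learn for each instance whether at least $\theta$ of the bits equal one. Strategies are deterministic and make no errors, and by symmetry $\theta\le (n+1)/2$. The optimal worst-case rate on each link is known. We ask for the optimal worst-case rate through a *node*, counted over all its links, and determine it for every tree, threshold and node.

If a node has $k\ge2$ branches, each containing at least $\theta$ nodes, its link optima add up to $k\log_2(2\theta+1)$. Its optimal load is instead $k\log_2(2z+1)$, for an explicit $z\le\theta$. When $k=\theta=3$, the number $z=2.7551\ldots$ is the Ellenberg–Gijswijt cap set constant. The saving can be a factor of order $\log n$. The lower bound uses slice rank, and the matching strategy keeps asking about some instances whose answer it already knows. Any one prescribed node can be given its optimal load while every link remains optimal.

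## I. INTRODUCTION

A relay in a sensor network spends energy on every bit it sends or receives, and a relay with one radio must serve its links in turn. What limits such a node is the total traffic on its links. We call this its *load*.

Kowshik and Kumar [1] studied block computation of threshold functions on trees, with the answer required at every node. They found a strategy that minimizes the worst-case number of bits on every link. A link with at least $\theta$ nodes on each side costs $\log_2(2\theta+1)$ bits per instance. However, each link has its own worst input. To be hard for a link, an input must spread the number of ones behind that link over the whole range from $0$ to $\theta$. If this happens in many branches at once, the threshold is usually exceeded by a wide margin, and the relay should be able to stop listening early.

In this paper we ask how much the relay can gain. Stopping early has a price, since the relay must tell each neighbor which instances to abandon, and it is not obvious that there is an exact answer.

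In Section III we give one. To each node we attach an explicit set of entropy vectors. Every strategy can be forced to pay any vector of this set on all the links of the node at once, and one strategy never pays more than some vector of the set. If the node has $k\ge 2$ branches of at least $\theta$ nodes each, its optimal load is

$$k\log_2\big(2z_k(\theta)+1\big),\qquad z_k(\theta)=\min_{0<q\le1}\frac{1+q+\dots+q^{\theta-1}}{q^{(\theta-1)/k}}. \tag{1}$$

We have $z_2(\theta)=\theta$, which agrees with [1]. For fixed $\theta$ and growing $k$, the load per link tends to $\log_2 3$. We also obtain the exact total communication of a star network.

In Section IV we run the strategy at all nodes together. With a suitable root, it is optimal on every link, optimal for the load of the root, and within a factor of two for the load of every other node.

## II. RELATED WORK

Ahlswede and Cai [4] showed that block computation of the two-party AND function costs $\log_2 3$ bits per instance. Kowshik and Kumar extended this to thresholds on the links of a tree [1], [2], and on a shared broadcast channel [3]. Their lower bounds for trees treat one cut at a time.

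A node and its branches form the coordinator model of communication complexity. There, bounds up to constant factors are known for problems such as randomized set disjointness [5]. For equality testing, sharp leading constants are known on several classes of graphs [6]. We know of no earlier determination of node loads for threshold functions.

Our lower bound adapts the argument of Sawin and Tao [8], which bounds slice rank through the maximal elements of the support of a tensor. Weighted versions are developed in [10]. The numbers $z_3(\theta)$, and sums of them, occur in Strassen's work on quotients of polynomial rings [9]. They also give the cap set bound of Ellenberg and Gijswijt [7].

We need a lemma on coupling monotone distributions so that their sum is constant. Pebody [11] proved it for three variables. Lovász and Sauermann [12] treated any number of identical truncated geometric distributions, and Wang and Wang [13] treated monotone densities. We include a short proof of the general discrete statement. It borrows from [11] the decomposition into uniform distributions and the device of changing one coordinate at a time.

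Our strategy uses freedom in the choice of a message to shorten it. This idea is familiar from bits-back coding [14] and from auxiliary variables in interactive source coding [15]. Here it must work for every input, with no error.

## III. THE STAR PROBLEM

Consider a tree with $n\ge2$ nodes. Node $u$ holds a block $X_u^B$ of $B$ bits. For each of the $B$ instances, every node must compute the function $\Pi_\theta$, which is $1$ if $\sum_uX_u\ge\theta$ and $0$ otherwise. Complementing the inputs and the output replaces $\theta$ by $n+1-\theta$. We therefore assume throughout that

$$1\le\theta\le(n+1)/2,\qquad\text{and put } s=\theta-1 .$$

Logarithms are to base $2$, and $h$ is the binary entropy function. In estimates involving a block length, implied constants may depend on the tree and on $\theta$.

Strategies are deterministic, and timing carries no information. The bits already sent on a link determine which end sends next, or that the link is finished. What a node sends or outputs depends only on its own block and the bits on its own links.

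Hence the transcripts of a link form a prefix-free set, and the usual *exchange property* holds. Suppose two inputs give the same transcript on a link, and combine the first input on one side with the second on the other. The same transcript results, and each side behaves as before. In particular, the transcript of any link determines the function block.

By [1, Theorem 3], the optimal rate of a link $e$ that splits the tree into $m$ and $n-m$ nodes is

$$C_e=\log\min\{2\theta+1,\;2m+2,\;2(n-m)+2\}.$$

Fix a node $v$ of degree $k$. Deleting $v$ leaves branches of sizes $m_1,\dots,m_k$. Let $x_i$ be the number of ones in branch $i$ in a given instance, and let $x_0=X_v$. Let $\ell_i$ be the number of bits exchanged on the link to branch $i$ during the whole block.

**Definition 1 (Load).** The optimal load of $v$ is

$$L_v=\lim_{B\to\infty}\frac1B\,\min_{\text{strategies}}\ \max_{\text{inputs}}\ \sum_{i=1}^k\ell_i .$$

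Call $v$ *central* if $n-m_i\ge\theta$ for all $i$. A centroid of the tree is always central. Put $\mu_i=\min(m_i,\theta)$ and $\mu=(\mu_1,\dots,\mu_k)$, and define

$$D=\Big\{a\in\mathbb Z^k:\ 0\le a_i\le\mu_i,\ \sum_i a_i\le s\Big\},\qquad \Omega=\big(\{0,1\}\times D\big)\cup\{(1,\mu)\}. \tag{2}$$

**Definition 2 (Profile).** If $v$ is central, its profile is

$$K_v=\big\{\big(H(F,A_1),\dots,H(F,A_k)\big):\ (F,A)\text{ is a random element of }\Omega\big\}.$$

Otherwise $K_v$ consists of one vector, whose entries are the optimal rates $C_e$ of the links at $v$.

In (2), the first coordinate stands for the function value and $D$ for the branch sums that stay below the threshold. All the ways in which the branches can reach the threshold add just one point to $\Omega$.

**Theorem 1.** *Let $v$ be any node.*

*(a) For every strategy and every $R\in K_v$, there is an input on which*
$$\ell_i\ge BR_i-O(\log B)\quad\text{for all } i=1,\dots,k.$$

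*(b) There is a strategy such that, for every input, some $R\in K_v$ satisfies*
$$\ell_i\le BR_i+O(\sqrt B\log B)\quad\text{for all } i=1,\dots,k.$$

*Thus $L_v=\max_{R\in K_v}\sum_iR_i$.*

The same strategy is then asymptotically optimal for every continuous nondecreasing function of the $k$ link rates, such as a weighted sum.

### A. Proof of achievability

If $v$ is not central, the strategy of [1] suffices. Otherwise, let the $i$-th neighbor of $v$ first collect $y_i=\min(x_i,\theta)$ from its branch, using links that do not meet $v$. We call these neighbors the children of $v$.

The next two lemmas hold for any integers $1\le\mu_i\le\theta$, with $D$ and $\Omega$ given by (2). Child $i$ holds a value $y_i\in\{0,\dots,\mu_i\}$ for each instance. The task has two stages.

1. Node $v$ learns $\min(\theta,\sum_iy_i)$ for each instance.
2. Node $v$ is given a bit $f$ for each instance, with $f=1$ whenever $\sum_iy_i\ge\theta$. It conveys these bits to its children.

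For a distribution $P$ on $\Omega$, let $P_i$ be the law of $(F,A_i)$. For $\omega=(\sigma,a)$, write $P_i(\omega)=P_i(\sigma,a_i)$.

**Lemma 1.** *Let $P$ have full support and be known to $v$ and its children. The task can be performed on $b$ instances so that $v$ obtains points $\omega^1,\dots,\omega^b\in\Omega$ for which every link $i$ carries at most*

$$\sum_{t=1}^b\log\frac1{P_i(\omega^t)}+O(\log(b+1))$$

*bits. The implied constant does not depend on $P$.*

**Proof.** Put $u_{i,j}=P_i(1,j)>0$ for $0\le j\le\mu_i$. For $0\le j<\mu_i$, define

$$V_{i,0}=u_{i,\mu_i},\qquad V_{i,j+1}=\min(V_{i,j},u_{i,j}),\qquad \gamma_{i,j}=1-\frac{V_{i,j+1}}{V_{i,j}} .$$

*The schedule.* For $0\le j<\mu_i$, query $(i,j)$ asks child $i$ whether $y_i=j$. Call it *early* if $V_{i,j+1}=V_{i,0}$, and *late* otherwise. The early queries of a link form an initial segment. We make all early queries before all late ones, and the queries of each link in increasing order of $j$.

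An instance is *open* on link $i$ until the child answers yes, which *closes* it, or until $v$ *drops* it from that link. Its *level* $\lambda_i$ is the number of negative answers received from child $i$, so $\lambda_i\le y_i$. It becomes *settled* when $\sum_i\lambda_i$ reaches $\theta$. Only settled instances will be dropped. An instance that is never settled therefore ends with $\lambda_i=y_i$ for all $i$. So the queries accomplish the first stage.

*One query.* Before query $(i,j)$, both ends know the set of open instances. Let there be $N$ of them, of which $d$ are settled. Let $g$ be the least mode of the binomial distribution with parameters $d$ and $\gamma_{i,j}$.

There is a family of at most $(N+1)\binom Ng/\binom dg$ subsets of size $g$ such that every subset of size $d$ contains one of them. Indeed, for $N\ge1$, choose $\lceil N\binom Ng/\binom dg\rceil$ subsets independently at random. The probability of failure is at most $2^Ne^{-N}<1$. Fix such families in advance.

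Node $v$ sends $d$ and names a member of the family that consists of settled instances. Those $g$ instances are dropped, and the other settled instances stay open as decoys. Among the remaining $N-g$ instances, the child identifies those with $y_i=j$, by sending their number and then the index of the subset.

*The second stage.* On link $i$, each instance has been dropped at some $j$, closed at some $j$, or left open. Dropped instances have $f=1$. Within each of the other classes, $v$ sends the number of instances with $f=1$ and then the index of that subset.

*Counting bits.* Fix $i$ and suppress it in $u$, $V$ and $\gamma$. Write $d_j,g_j$ for the values of $d,g$ at query $(i,j)$. The binomial coefficients for the successive choices of subsets multiply to a multinomial coefficient $M$. It counts the assignments of instances to the following classes, with the observed class sizes.

| Class | Assigned probability |
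|---|---|
| dropped at $j<\mu_i$ | $\gamma_jV_j=V_j-V_{j+1}$ |
| closed at $j<\mu_i$, with bit $f$ | $P_i(f,j)$ |
| left open, with $f=0$ | $P_i(0,\mu_i)$ |
| left open, with $f=1$ | $V_{\mu_i}$ |

The link carries at most $\log M-\sum_j\log\binom{d_j}{g_j}+O(\log(b+1))$ bits.

The assigned probabilities sum to one, because $V_0=P_i(1,\mu_i)$, and classes of probability zero are empty. Hence $M$ is at most the product, over all instances, of the reciprocal of the class probability. By the choice of $g_j$,

$$\binom{d_j}{g_j}^{-1}\le(d_j+1)\,\gamma_j^{\,g_j}(1-\gamma_j)^{d_j-g_j}.$$

So the link carries at most $\sum_t\log(1/w_i(t))+O(\log(b+1))$ bits, where $w_i(t)$ is defined as follows. Start from the class probability of instance $t$. For each query $(i,j)$ before which $t$ is both open and settled, divide by $\gamma_j$ if $t$ is dropped at that query, and by $1-\gamma_j=V_{j+1}/V_j$ if it is not.

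It remains to find, for each instance, a point $\omega\in\Omega$ with $w_i\ge P_i(\omega)$ for all $i$.

*Instances that are never settled.* Here $y\in D$. We have $w_i=P_i(f,y_i)$, except when $f=1$ and $y_i=\mu_i$. In that case $w_i=V_{i,\mu_i}$, which equals $u_{i,j}$ for some $j\le y_i$. So we can take $\omega=(f,a)$ with $a\le y$.

*Settled instances.* Let $\lambda$ be the vector of levels at the moment of settling, so that $\sum_i\lambda_i=\theta$. If the instance is closed on link $i$ at that moment, then $w_i=u_{i,\lambda_i}$. If it is open, then

$$w_i\ge V_{i,\lambda_i}. \tag{3}$$

To see this, note that the factors $1-\gamma_j$ telescope. If the instance is eventually dropped or left open, (3) holds with equality. If it is closed at $j$, then $w_i=u_{i,j}V_{i,\lambda_i}/V_{i,j+1}\ge V_{i,\lambda_i}$.

Suppose the settling query is early. Then all queries so far were early, so $w_i\ge V_{i,0}=P_i(1,\mu_i)$ for every $i$. Take $\omega=(1,\mu)$.

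Suppose the settling query is late. Then all early queries have been made. We choose $a_i\le\lambda_i$ with $w_i\ge u_{i,a_i}$, according to the state of link $i$ at that moment.

- If the instance is closed, take $a_i=\lambda_i$.
- If it is open and $V_{i,\lambda_i}<V_{i,0}$, then $V_{i,\lambda_i}=u_{i,j}$ for some $j<\lambda_i$. Take $a_i=j$.
- If it is open and $V_{i,\lambda_i}=V_{i,0}$, take $a_i=\lambda_i$. Either $\lambda_i=\mu_i$, or the pending query $(i,\lambda_i)$ is late. In both cases $u_{i,\lambda_i}\le V_{i,0}$.

The link of the settling query falls under the second case. Hence $\sum_ia_i\le\theta-1$, and $\omega=(1,a)$ lies in $\Omega$. $\square$

We next let $P$ adapt to the input.

**Lemma 2.** *The task can be performed on $B$ instances, in consecutive sub-blocks of length at most $b=\lceil\sqrt B\rceil$, with the following guarantee. For every input there is a random element $(F,A)$ of $\Omega$ such that every link $i$ carries at most $BH(F,A_i)+O(\sqrt B\log B)$ bits.*

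**Proof.** Use at most $b$ sub-blocks and apply Lemma 1 to each. Before a sub-block, $v$ tells its children how many times each $\omega\in\Omega$ has been obtained so far. They take $P(\omega)$ proportional to $b$ plus this count. These announcements and the error terms of Lemma 1 cost $O(\sqrt B\log B)$ bits in all.

Fix $i$. Suppose instance $t$ is the $j$-th instance whose point has a given value of $(\sigma,a_i)$. At most $b$ of these $j$ instances lie in the current sub-block, so $P_i(\omega^t)\ge j/(b|\Omega|+t)$. If the possible values occur $B_1,B_2,\dots$ times in the whole block, then

$$\prod_{t=1}^B\frac1{P_i(\omega^t)}\le\binom{B+b|\Omega|}{B}\frac{B!}{B_1!\,B_2!\cdots}\le 2^{O(\sqrt B\log B)}\,2^{BH(F,A_i)},$$

where $(F,A)$ has the empirical distribution of $\omega^1,\dots,\omega^B$. $\square$

After the first stage of a sub-block, $v$ can compute $f=\Pi_\theta$ using its own bits. After the second stage, its children pass $f$ to their branches. Lemma 2 thus proves Theorem 1(b).

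### B. Proof of the lower bound

For each branch and each value of $x_i$, fix one assignment of bits with that sum, and consider only these assignments. Put $m_0=1$. For $\sigma\in\{0,1\}$, let $M_\sigma(x_0,\dots,x_k)$ be the indicator of $\Pi_\theta=\sigma$.

**Definition 3 (Corners).** A *frame* consists of a totally ordered basis of the real functions on $\{0,\dots,m_i\}$, for each $i=0,\dots,k$. Expand $M_\sigma$ in the product basis. An index $a=(a_0,\dots,a_k)$ is a *corner* if its coefficient is nonzero and every other index $a'\ge a$, in the coordinatewise order, has coefficient zero.

A vector $R\in\mathbb R^k$ is *$\sigma$-certified* if, in some frame, there is a random corner $A$ of $M_\sigma$ with $H(A_i)\ge R_i$ for $i=1,\dots,k$.

**Lemma 3.** *Let $R^0$ be $0$-certified, let $R^1$ be $1$-certified, and let $0\le\phi\le1$. Every strategy has an input on which, for all $i=1,\dots,k$,*

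$$\ell_i\ge B\big(h(\phi)+(1-\phi)R^0_i+\phi R^1_i\big)-O(\log B).$$

**Proof.** Let $F=1$ with probability $\phi$, and $F=0$ otherwise. Given $F=\sigma$, let $A$ be the random corner that certifies $R^\sigma$. Call a transcript of link $i$ *short* if its length is at most $\beta_i=BH(F,A_i)-c\log B$, for a large constant $c$. There are at most $2^{\beta_i}$ short transcripts. Suppose, for a contradiction, that every input has a short transcript on some link at $v$.

Fix an output block $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_B)$. Its indicator is $M_{\boldsymbol\sigma}=M_{\sigma_1}\otimes\dots\otimes M_{\sigma_B}$. Classify the inputs with this output by the first link $i$ that has a short transcript, and by that transcript. By the exchange property, each class is the product of a set of blocks $x_i^B$ and a set of blocks of the other variables. Therefore

$$M_{\boldsymbol\sigma}=\sum_{i=1}^k\ \sum_{j=1}^{N_i(\boldsymbol\sigma)}U_{ij}(x_i^B)\,W_{ij}\big((x_{i'}^B)_{i'\ne i}\big). \tag{4}$$

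A transcript determines the output block, so $\sum_{\boldsymbol\sigma}N_i(\boldsymbol\sigma)\le2^{\beta_i}$.

On each variable $x_i^B$, use the product of the bases chosen for $\sigma_1,\dots,\sigma_B$, ordered lexicographically. Every string of corners is then a corner of $M_{\boldsymbol\sigma}$. Indeed, an index above it with nonzero coefficient must agree with it in the first instance, then in the second, and so on.

The linear functionals that vanish on all the $U_{ij}$, for a fixed $i$, form a space of codimension at most $N_i(\boldsymbol\sigma)$. Put this space in echelon form. For all but at most $N_i(\boldsymbol\sigma)$ basis elements, it contains a functional that equals $1$ on that element and $0$ on all earlier ones. Call the exceptional elements *bad*. For $i=0$ there are none.

Every corner has a bad coordinate. Otherwise, apply the tensor product of the corresponding functionals to (4). The right side gives zero, while the left side gives the nonzero coefficient of the corner.

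Finally, approximate the law of $(F,A)$ within $O(1/B)$ by an empirical distribution of length $B$ supported inside its support. Choose $(F^B,A^B)$ uniformly among the strings with this empirical distribution. The pair $(F^B,A_i^B)$ is uniform on a set of size at least $2^{BH(F,A_i)-O(\log B)}$. At most $2^{\beta_i}$ such pairs have $A_i^B$ bad for $F^B$. For large $c$, each coordinate is therefore bad with probability less than $1/k$. Some corner has no bad coordinate, a contradiction. $\square$

To construct random corners we use the following coupling lemma.

**Lemma 4.** *Let $Q_1,\dots,Q_k$ be nonincreasing probability distributions on $\{0,\dots,s\}$ whose means add up to $s$. There are random variables with these laws whose sum is always $s$.*

**Proof.** We start with uniform distributions. Suppose that integers $0\le d_i\le t$ satisfy $\sum_id_i=2t$. We claim that variables $Y_i$, uniform on $\{0,\dots,d_i\}$, can be coupled with sum $t$.

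List $d_1$ copies of $1$, then $d_2$ copies of $2$, and so on. Pair position $j$ with position $j+t$, for $1\le j\le t$. Paired labels are distinct. The polynomial

$$\prod_{\text{pairs }(i,i')}(\xi_i\eta_{i'}-\xi_{i'}\eta_i)$$

is a nonzero $SU(2)$-invariant vector in the tensor product of the spaces of binary forms of degrees $d_1,\dots,d_k$. These spaces are irreducible, and their monomials are orthogonal for the invariant inner product.

Normalize the vector and the monomials. The squared coefficients then form a probability distribution on monomials, and we let $Y_i$ be the exponent of $\xi_i$. Always $\sum_iY_i=t$. The law of $Y_i$ is the diagonal of the reduced density matrix on factor $i$. That matrix commutes with $SU(2)$, so it is scalar by Schur's lemma. This proves the claim.

For the general case, consider nonnegative measures $\pi$ on $\{a\in\{0,\dots,s\}^k:\sum_ia_i=s\}$ whose marginals leave every remainder $Q_i-\pi_i$ nonnegative and nonincreasing. By compactness, one of them has maximum mass. Suppose this mass is less than one.

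After normalization, the remainders are again distributions whose means add up to $s$. Each is a mixture of uniform distributions on intervals $\{0,\dots,c\}$, where $c$ ranges over its *drops*: the points $c\le s$ at which it is strictly larger than at $c+1$. The mean endpoints add up to $2s$.

So the least drops have sum at most $2s$, and the greatest drops have sum at least $2s$. Pass from the former to the latter one coordinate at a time. Each step adds at most $s$, so we find drops $c_1,\dots,c_k$ with

$$t:=\sum_ic_i-s\in[0,s].$$

We have $\sum_i\min(c_i,t)\ge2t$. This is clear if two of the $c_i$ exceed $t$. If none does, the sum is $s+t\ge 2t$. If exactly one does, the others add up to at least $t$, because that one is at most $s$.

Choose integers $0\le d_i\le\min(c_i,t)$ with sum $2t$, and take the $Y_i$ from the claim. The variables $c_i-Y_i$ have sum $s$, and each is uniform on an interval ending at the drop $c_i$. Subtracting a small multiple of their laws keeps the remainders nonnegative and nonincreasing. This contradicts the maximality of $\pi$. $\square$

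We now prove Theorem 1(a). Let $\delta_j$ be the indicator of the value $j$. With the bases $(\delta_j)$ in increasing order, every input of sum $s$ is a corner of $M_0$. With these bases in decreasing order, every input of sum $\theta$ is a corner of $M_1$.

**Step 1: Nodes with a large branch.** Suppose that $N=n-m_1\le\theta$ and $m_1\ge\theta$. Draw $p$ uniformly from $[0,1]$. Given $p$, let the $N$ nodes outside branch $1$ hold independent Bernoulli($p$) bits. The sum over any $j$ of these nodes is uniform on $\{0,\dots,j\}$. Choose $x_1$ to make the total equal to $\theta$. This shows that

$$\big(\log(N+1),\ \log(m_2+1),\dots,\log(m_k+1)\big) \tag{5}$$

is $1$-certified. If $N\le s$, we can make the total equal to $s$ instead, so (5) is also $0$-certified.

A node that is not central has a branch, say the first, with $N\le s$ and hence $m_1\ge\theta$. Lemma 3 with $\phi=1/2$ proves the theorem for such a node.

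From now on $v$ is central. Put $\nu_i=\min(m_i,s)$, and let $D_s$ be the set of points of $D$ with sum $s$. By Lemma 3, it suffices to show that $(H(A_i))_i$ is $0$-certified for every random $A\in D$, and $1$-certified for every random $A\in D\cup\{\mu\}$.

**Step 2: The value $0$.** We have $\sum_i\nu_i\ge2s$. If some $\nu_i=s$, this follows from centrality, which says that $\sum_{j\ne i}m_j\ge s$. Otherwise the sum is $n-1\ge2s$.

Given $A\in D$, rearrange the law of each $A_i$ on $\{0,\dots,\nu_i\}$ in nonincreasing order. The entropies are unchanged, and the means still add up to at most $s$. Now move all the laws linearly towards the uniform laws on these intervals, until the means add up to $s$. By concavity no entropy falls below its initial value.

Lemma 4 couples the resulting laws to a random element of $D_s$. With $x_0=0$, this is a random corner of $M_0$.

**Step 3: A frame for the value $1$.** For $i\ge1$, use the ordered functions

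$$\delta_0,\ \delta_1,\ \dots,\ \delta_{\mu_i-1},\ \mathbf 1,$$

labeled $0,\dots,\mu_i$, where $\mathbf 1$ is the constant function. Complete them to a basis in any way; the added functions will not occur. For $i=0$, use $\mathbf 1$ and $\delta_0$, with $\mathbf 1$ *first*.

Let $E_j$ be the indicator of $x_1+\dots+x_k=j$. Then

$$M_1=\mathbf 1\otimes\Big(\mathbf 1^{\otimes k}-\sum_{j<s}E_j\Big)-\delta_0\otimes E_s. \tag{6}$$

For $j\le s$, the function $\delta_{\mu_i}$ occurs in $E_j$ only if $\mu_i=m_i$, and then it equals $\mathbf 1-\delta_0-\dots-\delta_{\mu_i-1}$. So, in the new basis, $E_j$ has coefficient $1$ at each point of $D$ with sum $j$, and its other terms have labels of smaller sum.

Also $\sum_i\mu_i>s$. It follows from (6) that $(\delta_0,a)$ is a corner for every $a\in D_s$, and that $(\mathbf 1,\mu)$ is a corner. Thus the entropy vector of every random element of $D_s\cup\{\mu\}$ is $1$-certified.

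**Step 4: The value $1$.** Let $A$ be a random element of $D\cup\{\mu\}$.

First suppose that some $\mu_i$, say $\mu_1$, equals $\theta$, and that $\sum_i\mu_i<2\theta$. Centrality forces $n-m_1=\theta$. Then (5) is the vector $(\log(\mu_i+1))_i$, which dominates $(H(A_i))_i$, and we are done.

In all other cases, put $p=\Pr(A=\mu)$ and $Q_i(j)=\Pr(A\in D,\ A_i=j)$. The law of $A_i$ is $Q_i+p\delta_{\mu_i}$, and $Q_i$ is supported on $\{0,\dots,\nu_i\}$. Moreover,

$$\Delta:=s(1-p)-\sum_i\sum_jjQ_i(j)\ge0 .$$

Rearrange each $Q_i$ on $\{0,\dots,\nu_i\}$ in nonincreasing order. This keeps $\Delta\ge0$. It does not lower the entropy of $Q_i+p\delta_{\mu_i}$, since the mass $p$ is either a separate atom or is now added to the smallest atom.

Let $U_i$ be uniform on $\{0,\dots,\mu_i\}$. Define a target by

$$p^*=\begin{cases}0&\text{if all }\mu_i\le s,\\ 1/(\theta+1)&\text{otherwise,}\end{cases}\qquad Q_i^*=U_i-p^*\delta_{\mu_i}.$$

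Each $Q_i^*$ is nonnegative, nonincreasing and supported on $\{0,\dots,\nu_i\}$. In the two cases, the value of $\Delta$ at the target is respectively

$$s-\frac{n-1}2\le0\qquad\text{and}\qquad\frac s{\theta+1}\Big(\theta-\frac12\sum_i\mu_i\Big)\le0 .$$

Move $(p,Q_1,\dots,Q_k)$ linearly towards the target until $\Delta=0$. Each law $Q_i+p\delta_{\mu_i}$ moves towards $U_i$, so its entropy does not fall below its initial value. If now $p<1$, couple the laws $Q_i/(1-p)$ by Lemma 4.

We obtain a random element of $D_s\cup\{\mu\}$ whose marginal entropies are at least those of $A$. Step 3 completes the proof of Theorem 1. $\square$

### C. Explicit loads

**Corollary 1.** *(a) If $v$ has $k\ge2$ branches, each with at least $\theta$ nodes, then $L_v=k\log(2z_k(\theta)+1)$, with $z_k(\theta)$ as in (1).*

*(b) On a star with $k\ge2$ leaves and $\theta-1\le k/2$, the optimal total communication per instance is*

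$$k\log\big(2+2^{h((\theta-1)/k)}\big).$$

**Proof.** (a) Write $z=z_k(\theta)$. For $A\in D$ and $0<q\le1$, Gibbs' inequality gives

$$\frac1k\sum_iH(A_i)\le\log(1+q+\dots+q^s)+\frac sk\log\frac1q .$$

Since $k\ge2$, some law proportional to $q^j$ on $\{0,\dots,s\}$, with $q\le1$, has mean $s/k$. Lemma 4 couples $k$ copies of it, and they give equality. So the maximum of the left side is $\log z$.

As $\mu_i=\theta$, each pair $(F,A_i)$ reveals which of the three parts $\{0\}\times D$, $\{1\}\times D$ and $\{(1,\mu)\}$ has occurred. If these parts have probabilities $p_0,p_1,p_2$, the largest average entropy is $H(p_0,p_1,p_2)+(p_0+p_1)\log z$. Its maximum is $\log(2z+1)$.

(b) The hub is central, and its load is the total communication. On $D$, the largest average entropy is $h(s/k)$, attained by a uniformly random point of sum $s$. On $D\cup\{\mu\}$ it is $1$, attained by an equal mixture of $0$ and $\mu$. Now maximize $h(\phi)+(1-\phi)h(s/k)+\phi$ over $\phi$. $\square$

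In part (a), $z_k(\theta)<\theta$ whenever $k\ge3$ and $\theta\ge2$, because the optimal law is then not uniform. For $k=\theta=3$, the load is $3\log6.5102\ldots$, against $3\log7$ for the sum of the link optima.

Comparison with the untruncated geometric law gives $z_k(\theta)\le e(1+s/k)$. Consider a hub with $k=\theta\ge2$ branches of $\theta$ nodes each, so that $n=\theta^2+1$. Its optimal load is less than $3.6k$, while its link optima add up to $\Theta(k\log n)$.

One upward and one downward message per link cannot realize this saving. If each branch sends a single message before hearing from the hub, that message must distinguish all $(\theta+1)^B$ blocks of capped sums. The branches can be given their worst inputs independently, so the load is at least $k\log(\theta+1)$.

## IV. COMPUTING SUM-THRESHOLD FUNCTIONS ON TREE NETWORKS

So far we have ignored the links that do not meet $v$. The two-stage form of Lemma 2 lets us use it throughout the tree.

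**Theorem 2.** *Root the tree at any central node $r$. There is one strategy with the following properties on every input, up to $O(\sqrt B\log B)$ bits per link.*

*(a) Every link $e$ carries at most $BC_e$ bits.*

*(b) For every node $v$ there is an $R\in K_v$ such that each link $i$ from $v$ to a child carries at most $BR_i$ bits.*

*Thus the strategy attains the optimal load $L_r$ at the root. Any other node $v$, with parent link $e$, has asymptotic load at most $L_v+C_e\le2L_v$.*

**Proof.** Process the sub-blocks one after another. In each, run the first stage of Lemma 2 at every node that has children, working from the leaves to the root. Here $y_i$ is the sum in the subtree of child $i$, capped at $\theta$. After its first stage, a node adds its own bit and so knows its own capped sum. The root obtains $\Pi_\theta$. Then run the second stages from the root to the leaves, with $f=\Pi_\theta$.

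Consider a link to a child whose subtree has $m_i$ nodes. The pair $(F,A_i)$ in Lemma 2 takes at most

$$\min(m_i,s)+\min(m_i,\theta)+2=\min(2m_i+2,\ 2\theta+1)$$

values. The subtree lies inside a branch of the central node $r$, so $n-m_i\ge\theta$. The displayed number is therefore $2^{C_e}$. This proves (a), and also (b) for nodes that are not central.

At the root, (b) is Lemma 2. At any other central node, Lemma 2 gives a random element of the set (2) formed from the child links alone. Append a coordinate for the parent link, equal to $0$ if the child coordinates have sum at most $s$, and to its largest allowed value otherwise. The result lies in the full set $\Omega$ of that node, which proves (b).

The last assertion follows from Theorem 1 and the bound $L_v\ge C_e$. $\square$

If the prescribed node is central, we take it as the root. If it is not, property (a) already makes its load optimal. In either case, minimizing the load of that node costs nothing in the worst-case rate of any link.

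## V. CONCLUDING REMARKS

We have determined the worst-case load of every node in a tree that computes a threshold of Boolean measurements. For a node with $k\ge2$ branches of at least $\theta$ nodes each, the effective alphabet size $2\theta+1$ of a single link is replaced by $2z_k(\theta)+1$. The one extra letter comes from the constant function in the lower bound, and from the telescoping probabilities of the dropped instances in the strategy.

Two questions remain open. We have not shown that all nodes can attain their optimal loads under one strategy; Theorem 2 comes within the rate of one link at each node. We also obtain the exact total communication for stars, but not for general trees. In a deeper tree, a child cannot tell a decoy from a real query, so it cannot pass on to its own subtree the saving that its parent has made.
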